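\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hs}{\hat{\sigma}}

\title{A Short Consistency Proof for Conditional Independence Testing\\ with Heteroskedastic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional independence test ParCorr-WLS of G\"unther, Ninad, Wahl and Runge correlates the residuals of two weighted regressions whose weights are estimated by a moving window. We give a short and self-contained proof of its consistency. Two elementary deterministic inequalities show that the weighted residuals are close to the standardized noise, and the law of large numbers finishes the argument. The proof treats any number of conditioning variables at once. It needs no result from nonparametric variance estimation, no moment formula for the weighted residuals and no condition on the design matrix.
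\end{abstract}

\section{Introduction}

Constraint-based causal discovery reconstructs a graph from a series of conditional independence (CI) tests. In linear models the usual choice is the partial correlation test, which can lose both calibration and power when the noise variance changes from sample to sample. \citet{gunther2022} therefore replace ordinary least squares (OLS) by weighted least squares (WLS), with weights obtained by smoothing the squared OLS residuals. Their main result, Theorem~1, states that the resulting test, ParCorr-WLS, is consistent. Their proof takes this to mean that the correlation of the weighted residuals converges in probability to the partial correlation.

That proof is presented as a sketch for one conditioning variable. It expands the second moments of the OLS residuals and appeals to \citet{hall1989} for the smoothed variances. It then uses approximate formulas for the second, fourth and mixed moments of the WLS residuals. Two things make such formulas laborious to justify: the weights depend on the noise that they multiply, and they are reciprocals of estimates that may be close to zero.

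\textbf{The contribution} of this note is a complete proof in which each of these difficulties is removed by one deterministic inequality. First, the error of the weighted residuals is bounded using only the OLS projection, which does not depend on the noise (Lemma~\ref{lem:wls}). Second, each residual belongs to its own smoothing window, and this limits the effect of large weights (Lemma~\ref{lem:window}). The whole proof, including both lemmas, is Supplement~\ref{sec:proof}. It uses only textbook probability.

\section{Related Work}

WLS with nonparametrically estimated weights goes back to \citet{carroll1982} and \citet{robinson1987}, who prove efficiency of the coefficient estimates. Here the coefficients are never examined. We show instead that the residuals approximate the noise in empirical mean square. This is the idea behind the ``suitable'' regression methods of \citet{mooij2016}, which \citet{immer2023} apply to location-scale models. The tests of \citet{shah2020}, \citet{scheidegger2022} and \citet{shi2026} are also based on products of residuals, the last with estimated precision weights. Their general theorems take the accuracy of the estimated regressions or weights as a hypothesis. We know of no proof for ParCorr-WLS other than the original one.

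The devices used below have classical origins. Lemma~\ref{lem:wls} is a finite-dimensional form of the hypercircle argument of \citet{prager1947}. The blocks in Lemma~\ref{lem:window} adapt the covering argument for kernel regression of \citet{devroye1980} and \citet{spiegelman1980}. Reduction to bounded or simple functions through a norm bound on the smoother follows \citet{stone1977}. The extension in Supplement~\ref{sec:extension} uses sign symmetry as in \citet{kakwani1967} and \citet{efron1969}, and it splits the product of residuals as in \citet{shah2020}.

\section{Problem setting}

Products and quotients of vectors are taken coordinatewise, and $|x|$ is the Euclidean norm. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the data. For random vectors in $\mathbb{R}^n$ put
\[
\|x\|^2=\E x_I^2=\tfrac1n\E|x|^2,
\qquad\text{and write } x\simeq y \text{ if } \|x-y\|\to0 .
\]
Limits, uniform integrability and the symbols $O_P,o_P$ refer to $n\to\infty$. The law of the data may depend on $n$.

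\subsection{Heteroskedasticity in linear models}

As in Supplement~A.2 of \citet{gunther2022}, the $n$ samples satisfy
\[
X=Z\beta^X+\varepsilon^X,\qquad Y=Z\beta^Y+\varepsilon^Y,\qquad
\varepsilon^X=\sigma^Xu^X,\qquad \varepsilon^Y=\sigma^Yu^Y,
\]
where $Z\in\mathbb{R}^{n\times d}$ and $d\ge0$ is fixed. The vector $\sigma$ holds the noise scales and $u$ is the standardized noise. We omit the superscript in statements that apply to both nodes.

Expert knowledge specifies for each node whether $\sigma_i$ is constant, a function of the index $i$, or a function of one observed variable $H_i$. Let $\F$ be the $\sigma$-field generated by $Z$ and these variables. When they are among the predictors, conditioning on $\F$ is conditioning on $Z$. Define
\[
\rho_n=\frac1n\sum_{i=1}^n\E[u_i^Xu_i^Y\mid\F].
\]
In the original proof every term of this average equals the partial correlation $\rho_{X,Y|Z}$, and the alternative is $\rho_{X,Y|Z}\neq0$. We allow the terms to differ. Conditional independence gives $\rho_n=0$.

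\subsection{The test statistic}

Rank the samples by their index or by $H$, as the expert knowledge prescribes, and break ties by index. For a window length $\lambda\ge1$, let $S_i$ consist of the samples whose rank differs from that of $i$ by at most $\lambda/2$. Define the moving root mean square
\[
(Mx)_i=\Big(\frac1\lambda\sum_{j\in S_i}x_j^2\Big)^{1/2}.
\]
Let $P$ be the orthogonal projection onto the column space of $Z$. For the node $X$, and likewise for $Y$ with its own windows, ParCorr-WLS computes
\[
r=X-PX=\varepsilon-P\varepsilon,\qquad \hs=Mr,\qquad R=(X-Z\tilde\beta)/\hs,
\]
where $\tilde\beta$ minimizes $|(X-Zb)/\hs|$ over $b$. For a homoskedastic node it uses $r$ in place of $R$. It then forms
\[
\hat\rho=\frac{\langle R^X,R^Y\rangle}{|R^X|\,|R^Y|},\qquad
T=\frac{\hat\rho\sqrt{n-2}}{\sqrt{1-\hat\rho^2}},
\]
and rejects if $|T|$ exceeds the $(1-\alpha/2)$-quantile of the $t(n-2-d)$ distribution.

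These are the standardized residuals that the original proof analyses. The pseudocode of \citet{gunther2022} multiplies by $1/\hs^2$ instead of $1/\hs$, which appears to be a misprint. Proposition~\ref{prop:extension}(b) covers that version too.

\section{Weighted least squares partial correlation test and causal discovery}

\subsection{Consistency of the test}

The first inequality holds for arbitrary weights, however they depend on the data.

\begin{lemma}\label{lem:wls}
If $\hs$ has positive entries, then for all $a,v\in\mathbb{R}^n$,
\[
|R-a|\le|r/\hs-a|+|\hs(v-Pv)-a| .
\]
\end{lemma}

We will take $a=u$ and $v$ close to $u/\sigma$, so that both terms are small when $\hs$ is close to $\sigma$. The samples at which $\hs$ is nearly zero are handled by part (b) of the next lemma.

\begin{lemma}\label{lem:window}
Let $x,y\in\mathbb{R}^n$ and $\eta>0$.
\begin{itemize}
\item[(a)] $|Mx-My|\le\sqrt2\,|x-y|$.
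\item[(b)] If $Mx$ has positive entries, then
$\displaystyle\sum_{i:\,(Mx)_i\le\eta}\frac{x_i^2}{(Mx)_i^2}\le\lambda+4\,\#\{j:|x_j|\le2\eta\}$.
\end{itemize}
\end{lemma}

The probabilistic hypotheses are as follows.

\begin{assumption}[Noise]\label{as:noise}
The scales $\sigma_i$ are positive and $\F$-measurable. Given $\F$, the pairs $(u_i^X,u_i^Y)$ are independent across $i$, and each $u_i$ has a density, mean $0$, variance $1$ and fourth moment at most a constant $\kappa$.
\end{assumption}

\begin{assumption}[Scales]\label{as:scale}
The variables $\sigma_I^2$ are uniformly integrable, and $1/\varepsilon_I=O_P(1)$.
\end{assumption}

\begin{assumption}[Windows]\label{as:window}
$\lambda\to\infty$, $\lambda/n\to0$ and $M\sigma\simeq\sigma$.
\end{assumption}

Assumption~\ref{as:scale} holds, for instance, for Gaussian noise with scales bounded above and away from zero. Assumption~\ref{as:window} is an averaged form of the original condition (A5), and it concerns only the true scales. Supplement~\ref{sec:assumptions} explains how we read the original hypotheses and derives these three from them.

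\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:noise}--\ref{as:window}, $\hat\rho-\rho_n\to0$ in probability. In particular, $\hat\rho\to\rho_{X,Y|Z}$ in probability if the errors have conditional correlation $\rho_{X,Y|Z}$. At every fixed level, ParCorr-WLS rejects with probability tending to one if $\rho_{X,Y|Z}\neq0$, and more generally if $1/\rho_n=O_P(1)$.
\end{theorem}

This is Theorem~1 of \citet{gunther2022}. One may also ask that a consistent test attain its nominal level. The original proof does not address this, but Lemma~\ref{lem:wls} yields it as well.

\begin{proposition}\label{prop:extension}
In addition to Assumptions~\ref{as:noise}--\ref{as:window}, let each $u_i$ be Gaussian given $\F$, let $\sigma_i\ge c>0$, and let $\sup_n\E\sigma_I^m<\infty$ for all $m\ge1$.
\begin{itemize}
\item[(a)] If $X$ and $Y$ are independent given $\F$, then $T\to N(0,1)$ in distribution. Hence the rejection probability tends to $\alpha$.
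\item[(b)] Let the errors have conditional correlation $\rho_{X,Y|Z}$, and use $R/\hs$ in place of $R$. Then $\hat\rho=\gamma_n\rho_{X,Y|Z}+o_P(1)$, where $0<\gamma_n\le1$ and $1/\gamma_n=O_P(1)$. Hence $\hat\rho$ still tends to zero under the null hypothesis, and the power still tends to one.
\end{itemize}
\end{proposition}

\subsection{Extension to the PC algorithm}

If every CI query is answered according to d-separation in a directed acyclic graph $G$, the PC algorithm returns the completed partially directed acyclic graph (CPDAG) of $G$ \citep{spirtes2000,meek1995}. As \citet{gunther2022} observe, consistency of the test therefore passes to the algorithm.

\begin{corollary}\label{cor:pc}
Fix $G$, and let Assumptions~\ref{as:noise}--\ref{as:window} hold for every pair of nodes and every conditioning set. Suppose that $\rho_n=0$ for d-separated triples and $1/\rho_n=O_P(1)$ for all others. Then there are thresholds $\tau_n\to0$ such that the PC algorithm, rejecting when $|\hat\rho|>\tau_n$, returns the CPDAG of $G$ with probability tending to one.
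\end{corollary}

A fixed level would not suffice here. By Proposition~\ref{prop:extension}(a), it would join two independent Gaussian nodes with limiting probability $\alpha$.

\section{Discussion and Outlook}

The main \textbf{strength} of the argument is that it never solves the weighted normal equations. For this reason the number of conditioning variables plays no role, and the original conditions (A2) and (A3) on the design can be dropped. The window length may grow arbitrarily slowly, and Theorem~\ref{thm:main} does not need Gaussian noise.

Its \textbf{limitations} are those of the original result. The linear model and the expert knowledge must be correct for the conditioning set at hand, and the guarantee does not cover dependence whose conditional correlations average to zero.

\textbf{Further work} could treat serially dependent noise. Both lemmas are deterministic and would apply unchanged.

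\appendix
\section{Supplement}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:wls}]
Let $\Pi$ project orthogonally onto $\{Zb/\hs:b\in\mathbb{R}^d\}^\perp$. Then $R=\Pi(X/\hs)=\Pi(r/\hs)$, so $|R-\Pi a|\le|r/\hs-a|$. The vector $\hs(v-Pv)$ lies in the range of $\Pi$, so $|\Pi a-a|\le|\hs(v-Pv)-a|$. Add the two bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
(a) The triangle inequality in each window gives $|Mx-My|\le|M(x-y)|$, and every index lies in at most $\lambda+1\le2\lambda$ windows.

(b) Cut the ranked sample into consecutive blocks of $\lfloor\lambda/2\rfloor+1$ indices, the last possibly shorter. A block $B$ lies in the window of each of its members, so $\lambda(Mx)_i^2\ge\sum_{j\in B}x_j^2$ for $i\in B$. Each block therefore contributes at most $\lambda$ to the sum. If a full block contributes at all, then $\sum_{j\in B}x_j^2\le\lambda\eta^2$. At most $\lambda/4$ of its entries then exceed $2\eta$ in modulus, so at least $\lambda/4$ do not.
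\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $x$ has independent centred coordinates given $\F$, then
\begin{equation}\label{eq:trace}
\E\big[|Px|^2\mid\F\big]=\sum_iP_{ii}\,\E[x_i^2\mid\F]\le d\,\max_i\E[x_i^2\mid\F].
\end{equation}
We claim that for each node
\begin{equation}\label{eq:goal}
|R-u|=o_P(\sqrt n).
\end{equation}
For a homoskedastic node we may rescale $r$ to $R=u-Pu$ without changing $\hat\rho$, and \eqref{eq:trace} gives the claim. Steps 1--3 treat a heteroskedastic node. For large $n$ all $\hs_i$ are almost surely positive, because $\hs_i=0$ puts $(\varepsilon_j)_{j\in S_i}$ in an $\F$-measurable subspace of dimension at most $d<\#S_i$.

\medskip\noindent
\emph{Step 1: $r\simeq\varepsilon$ and $\hs\simeq\sigma$.}
Suppose first that all $\sigma_i\le K$. Then $P\varepsilon\simeq0$ by \eqref{eq:trace}. Also $M\varepsilon\simeq M\sigma$, since $(a-b)^4\le(a^2-b^2)^2$ for $a,b\ge0$ and hence
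\[
\E\big((M\varepsilon)_i-(M\sigma)_i\big)^4
\le\E\Big(\frac1\lambda\sum_{j\in S_i}\sigma_j^2(u_j^2-1)\Big)^2\le\frac{2\kappa K^4}{\lambda}.
\]
In general, truncating $\sigma$ at $K$ moves both $\sigma$ and $\varepsilon=\sigma u$ by $\|(\sigma-K)_+\|$, which is small for large $K$, uniformly in $n$. As $P$ and $M$ are Lipschitz, both conclusions persist. Thus
\[
r=\varepsilon-P\varepsilon\simeq\varepsilon,\qquad \hs=Mr\simeq M\varepsilon\simeq M\sigma\simeq\sigma .
\]
The truncated $\varepsilon_I$ has bounded fourth moments, so $\varepsilon_I^2$ and $r_I^2$ are uniformly integrable.

\medskip\noindent
\emph{Step 2: $p:=r/\hs\simeq u$.}
We have $1/\sigma_I=u_I/\varepsilon_I=O_P(1)$, so Step~1 gives $p_I-u_I\to0$ in probability. Since $\E u_I^4\le\kappa$, it remains to see that $p_I^2$ is uniformly integrable. For any $\eta>0$,
\[
p_I^2\le r_I^2/\eta^2+p_I^2\,\mathbf 1\{\hs_I\le\eta\}.
\]
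The first term is uniformly integrable. By Lemma~\ref{lem:window}(b), the second has mean at most $\lambda/n+4\,\Prob(|r_I|\le2\eta)$. The upper limit of this bound is at most $4\limsup_n\Prob(|\varepsilon_I|\le3\eta)$, which tends to $0$ with $\eta$ by Assumption~\ref{as:scale}.

\medskip\noindent
\emph{Step 3: proof of \eqref{eq:goal}.}
Fix $K$, and put $g_i=(u_i/\sigma_i)\mathbf 1\{|u_i/\sigma_i|\le K\}$ and $v=g-\E[g\mid\F]$. Then $|v_i|\le2K$, and $\E|Pv|^2\le dK^2$ by \eqref{eq:trace}. Apply Lemma~\ref{lem:wls} with $a=u$, and write
\[
\hs(v-Pv)-u=(\hs-\sigma)v-\hs\,Pv+(\sigma v-u).
\]
Since $\max_i\hs_i\le|r|/\sqrt\lambda$, the Cauchy--Schwarz inequality gives
\[
\frac{\E|R-u|}{\sqrt n}\le\|p-u\|+2K\|\hs-\sigma\|+K\|r\|\sqrt{d/\lambda}+\|\sigma v-u\| .
\]
The first three terms tend to zero by Steps 1 and 2. In the last, $\sigma v-u$ is the conditionally centred version of $\sigma g-u$, so
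\[
\|\sigma v-u\|^4\le\|\sigma g-u\|^4\le\kappa\,\Prob(|u_I/\sigma_I|>K).
\]
As $u_I/\sigma_I=O_P(1)$, letting $n\to\infty$ and then $K\to\infty$ proves \eqref{eq:goal}.

\medskip\noindent
\emph{Step 4: conclusion.}
Chebyshev's inequality given $\F$ yields
\[
\tfrac1n\langle u^X,u^Y\rangle=\rho_n+o_P(1),\qquad \tfrac1n|u^X|^2=1+o_P(1),\qquad \tfrac1n|u^Y|^2=1+o_P(1).
\]
By \eqref{eq:goal} and Cauchy--Schwarz the same holds with $R$ in place of $u$, so $\hat\rho-\rho_n\to0$ in probability. If $1/\rho_n=O_P(1)$, then $|T|\ge\sqrt{n-2}\,|\hat\rho|\to\infty$ in probability, while the critical value stays bounded.
\end{proof}

Subtracting the sample mean from $R$ preserves \eqref{eq:goal}, so the theorem also holds for the centred Pearson coefficient.

\subsection{Relation to the original assumptions}\label{sec:assumptions}

\citet{gunther2022} draw independent samples from a structural model with Gaussian noise. They assume centred errors with variances $\sigma_i^2$ (A1), convergence of certain averages of the design and the variances (A2, A3), and bounded variances (A4). Their condition (A5) asks that $\lambda\to\infty$, that $\lambda/n\to0$, and that the average of $\sigma_j^2$ over the neighbours of $i$ converge to $\sigma_i^2$. As in their proof, we take moments conditionally on the predictors and identify the neighbours with the windows of the algorithm. The variances are positive, since their reciprocals are the true weights. This gives Assumption~\ref{as:noise} with $\kappa=3$.

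They also import conditions (3.3)--(3.5) of \citet{robinson1987} without restating them. We recall Robinson's setting, without having rechecked his text, as that of identically distributed samples with variance bounded away from zero. Either of these two properties is enough for us, and nothing else from that paper is used.

\paragraph{Case 1: Identically distributed samples.}
Here $\sigma_i=h(H_i)$, and $\E h(H_1)^2<\infty$ by (A4). The function $h$ may be unbounded. Assumption~\ref{as:scale} holds because the law of $(\sigma_I,\varepsilon_I)$ does not depend on $n$ and $\varepsilon_I\ne0$ almost surely. The condition $M\sigma\simeq\sigma$ is automatic. Indeed, by Lemma~\ref{lem:window}(a) and density in $L^2$ it suffices to check it for a nonnegative step function $h$. In that case all but $O(\lambda)$ windows have $\lambda+O(1)$ elements and carry a constant value of $\sigma$.

\paragraph{Case 2: The law changes with the sampling index.}
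By (A4), the $\sigma_i$ are bounded. With a positive lower bound and Gaussian noise, Assumption~\ref{as:scale} follows. It even suffices that $1/\sigma_I=O_P(1)$.

Condition (A5) needs interpretation. For index windows, a fixed sequence $(\sigma_i)$ and a fixed $i$, it makes every $\sigma_i^2$ equal to the same Ces\`aro limit. Our assumptions then hold trivially. To allow heteroskedasticity, let the scales depend on $n$, and require (A5) uniformly in $i$ or merely in probability at the index $I$. Only $O(\lambda)=o(n)$ windows are cut off at the ends of the sample, so $(M\sigma)_I-\sigma_I\to0$ in probability. Bounded convergence gives Assumption~\ref{as:window}.

Under this wider reading, (A1)--(A5) alone do not imply the theorem, so some condition against vanishing scales is needed. Take $d=0$ and Gaussian noise. Let $(\sigma_i^X,\sigma_i^Y)$ be $(1/n,e^{-n})$ for odd $i$ and $(e^{-n},1/n)$ for even $i$. All variances tend to zero, so (A5) holds uniformly. With probability tending to one, $n^{-2}\le|u_i|\le n$ for all $i$, and hence $n^{-4}\le\hs_i\le2$. Then $|R_i^XR_i^Y|\le n^9e^{-n}$ and $|R^X|,|R^Y|\ge n^{-3}/2$. Thus $\hat\rho\to0$, whatever the true correlation is.

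\subsection{Proof of Corollary~\ref{cor:pc}}

\begin{proof}
There are finitely many triples. By Theorem~\ref{thm:main} we can let $\tau_n\to0$ so slowly that $\Prob(|\hat\rho|>\tau_n)\to0$ for every d-separated triple. For every other triple $1/\hat\rho=O_P(1)$, so this probability tends to one. Hence all queries are answered correctly with probability tending to one.
\end{proof}

\subsection{Extension of Theorem~\ref{thm:main}: proof of Proposition~\ref{prop:extension}}\label{sec:extension}

\begin{proof}
Call a sequence of random variables \emph{tame} if it is $O_P(n^\delta)$ for every $\delta>0$. Sums and products of tame sequences are tame. By Markov's inequality, so is any sequence with a tame conditional second moment. If $\limsup_n\E|x_I|^m<\infty$ for all $m$, then $\max_i|x_i|$ is tame, because $\E\max_i|x_i|^m\le n\,\E|x_I|^m$.

Put $s=M\varepsilon$, or $s=\hs=\sigma$ for a homoskedastic node. Let $U=\varepsilon/s$ and $v=\varepsilon/s^2$. We first show that $D=R-U$ has tame Euclidean norm. For a heteroskedastic node, both $\lambda s_i^2$ and $\lambda\hs_i^2$ are at least
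\[
c^2\min_b\sum_{j\in S_i}\big(u_j-(Zb)_j/\sigma_j\big)^2 .
\]
Given $\F$, the minimum is $\chi^2_\nu$ with $\nu\ge\lambda/2-d$, and $\E(\chi_\nu^2)^{-m}=\prod_{l=1}^m(\nu-2l)^{-1}$ for $\nu>2m$. Hence each moment of $1/s_I$ and $1/\hs_I$ is bounded for large $n$. The same holds for $\sigma_I$ and $\varepsilon_I$, and therefore for $U_I$ and $v_I$. The largest absolute entries of all these vectors are thus tame. By \eqref{eq:trace}, $|P\varepsilon|$ is tame. So are $|\hs-s|\le\sqrt2\,|P\varepsilon|$ and $\max_i\hs_i$, using $(M\varepsilon)_i\le\sqrt2\max_j|\varepsilon_j|$.

Now condition on $\F$ and on all the moduli $|u_i|$. This fixes $s$ and leaves the signs of the $u_i$ independent and fair. The computation in \eqref{eq:trace} bounds the conditional mean of $|Pv|^2$ by $d\max_iv_i^2$, so $|Pv|$ is tame. The two vectors
\[
r/\hs-U=\big(U(s-\hs)-P\varepsilon\big)/\hs,\qquad
\hs(v-Pv)-U=(\hs-s)v-\hs\,Pv
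\]
therefore have tame norms. By Lemma~\ref{lem:wls}, so does $D$.

(a) Put $\xi=U^XU^Y-u^Xu^Y$. Then
\[
\langle R^X,R^Y\rangle-\langle u^X,u^Y\rangle
=\langle D^X,D^Y\rangle+\langle U^X,D^Y\rangle+\langle D^X,U^Y\rangle+\sum_i\xi_i .
\]
The first term on the right is tame. Under the null hypothesis, the signs of $u^X$ remain independent and fair if we also condition on $u^Y$. The second term then has conditional second moment at most $\max_i(U_i^X)^2\,|D^Y|^2$, so it is tame. By symmetry, so is the third.

The same signs make the $\xi_i$ orthogonal, so $\E(\sum_i\xi_i)^2=n\,\E\xi_I^2$. This is $o(n)$, since $\xi_I$ has bounded fourth moments for large $n$ and tends to zero in probability, as $s\simeq\sigma$ by Step~1. Together with Step~4 this gives $\sqrt n\,\hat\rho=n^{-1/2}\langle u^X,u^Y\rangle+o_P(1)$. The products $u_i^Xu_i^Y$ are independent and identically distributed with mean $0$ and variance $1$, so the central limit theorem proves (a).

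(b) The vector $R/\hs-v=(D+v(s-\hs))/\hs$ has tame norm. Also $v\simeq u/\sigma$, by convergence in probability and bounded fourth moments. Hence $|R/\hs-u/\sigma|=o_P(\sqrt n)$. The averages of $(\sigma_i^X)^{-2}$, $(\sigma_i^Y)^{-2}$ and $(\sigma_i^X\sigma_i^Y)^{-1}$ over $i$ are at most $c^{-2}$, and their reciprocals are $O_P(1)$ by Jensen's inequality. Repeating Step~4 with $u/\sigma$ in place of $u$ proves (b), where $\gamma_n$ is the cosine of the angle between $1/\sigma^X$ and $1/\sigma^Y$.
\end{proof}

\end{document}
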